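# The Exact Asymptotic Delay Performance of Greedy Scheduling in Multi-Channel Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study downlink scheduling with $n$ users and $n$ unit-capacity ON-OFF channels. Arrivals are bounded, stationary and i.i.d. across users, and satisfy a mild large-deviations condition. The metric is the rate-function, as $n\to\infty$, of the probability that some packet waits more than $b$ time-slots. For i.i.d. channels, Ji, Gupta, Sharma, Lin and Shroff showed that the rate-function of the *Delay-based Server-Side-Greedy (D-SSG)* policy at threshold $b$ is at least the optimal one at threshold $b-1$. We determine the rate-function of D-SSG *exactly*. For i.i.d. channels, it exceeds the earlier guarantee by a positive margin independent of $b$, and it yields a necessary and sufficient condition for D-SSG to be optimal. In the same model, no policy that allocates the channels in order while seeing only $o(\sqrt n)$ channels ahead does better. The order $\sqrt n$ is sharp: a window of $\beta\sqrt n$ channels gains an amount of order $\beta^2$, up to a ceiling that no window of size $o(n)$ can exceed. With ties broken by user index, we also obtain the exact rate-function for finitely many interleaved user classes with independent, time-correlated links whose conditional ON probabilities are bounded away from 0 and 1. As an application, D-SSG is exactly optimal at every threshold in both models for which Ji et al. reported simulations.

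## I. Introduction

This paper concerns the downlink of a wireless cell whose bandwidth is split into many orthogonal channels, as in OFDM systems. The base station must assign all of these channels in every time-slot, and it has very little time to do so. A cheap approach is to pass through the channels once, committing each before looking at the next. We ask *how much delay performance is lost by scheduling in this way.*

We use the standard model with $n$ users, $n$ channels and random ON-OFF connectivity. Performance is measured by the exponential decay-rate in $n$, or *rate-function*, of the probability that the largest packet delay exceeds a fixed threshold $b$. We write $I^*(b)$ for the best achievable rate-function.

One line of earlier work studies queue lengths. Bodas et al. [4] analyzed server-side greedy scheduling and proved that its queue-length rate-function is positive for arrivals that are i.i.d. in time.

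A second line studies delay directly. Sharma and Lin [2] introduced a matching-based policy of complexity $O(n^5)$ and analyzed it through frames of packets. Ji, Gupta, Lin and Shroff [3] determined $I^*(b)$ for i.i.d. channels, under a support condition on the arrivals, and attained it with complexity $O(n^{2.5}\log n)$. Qian et al. [5] studied these policies for homogeneous users with time-correlated channels. The closest work is that of Ji, Gupta, Sharma, Lin and Shroff [1], who proposed the one-pass policy D-SSG, of complexity $2n^2+2n$. Their main theorem states that, for i.i.d. channels and a fixed tie-breaking rule, its rate-function is at least $I^*(b-1)$.

To our knowledge, this is still the best guarantee for D-SSG, and it leaves a full time-slot of uncertainty. *What is the rate-function of D-SSG? When is it optimal? When it is not, can a better one-pass rule close the gap?* Our contributions answer these questions under the arrival conditions of Assumption 1 below.

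First, for i.i.d. channels with ON probability $q$, we prove that the rate-function of D-SSG equals

$$
I_G(b)=\min_{t\ge1}\ \max_{0\le\theta\le \log\frac1{1-q}}\{\theta(t+b)-\Lambda_t(\theta)\},
$$

where $\Lambda_t$ is the cumulant-generating function of one user's arrivals over $t$ slots. We deduce that $I_G(b)\ge I^*(b-1)+\delta$ for all $b\ge1$, with $\delta>0$ independent of $b$. We also characterize when $I_G(b)=I^*(b)$.

Second, again for i.i.d. channels, we prove that D-SSG is *exactly optimal* among policies that allocate the channels in order with a lookahead window of size $o(\sqrt n)$. With a window of a large constant times $\sqrt n$, an $O(n^2)$ variant of D-SSG attains the best rate-function possible for any window of size $o(n)$.

Further, we extend the exact formula to interleaved classes of users with time-correlated channels (Assumption 3), when ties are broken by index. We then show that D-SSG is optimal among *all* policies in both models reported in the simulations of [1]. For the second of these, [1] left the optimal policy open.

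Several ingredients come from earlier work. Without the cap on $\theta$, the formula above is the many-source asymptotic of Courcoubetis and Weber [6] and Botvich and Duffield [7]. Lemma 2 adapts the frames of [2], and Theorem 1 refines the upper-bound arguments of [1]–[3]. Appendix F uses the finite-energy argument familiar from percolation. The typical size of greedy online matchings in random graphs is studied in [8], whereas our results concern exponentially rare events.

Section II gives the model, and Section III gives the upper bounds. Section IV contains the results on D-SSG. Section V evaluates them in examples, and Section VI concludes.

## II. System Model

Time is slotted. There are $n$ FIFO queues $Q_1,\dots,Q_n$ (users) and $n$ servers $S_1,\dots,S_n$ (channels). We set $C_{i,j}(t)=1$ if the link between $Q_i$ and $S_j$ is ON in slot $t$, and $C_{i,j}(t)=0$ otherwise. In each slot, a server can serve one packet from a connected queue. A queue may use several servers.

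Packets arrive at the beginning of a slot. Let $A_i(t)$ be the number of arrivals to $Q_i$ in slot $t$. Let $A_i(t_1,t_2)$ be its sum over slots $t_1,\dots,t_2$, and let $A(\cdot)=\sum_iA_i(\cdot)$. Put $\Lambda_t(\theta)=\log\mathbf E\,e^{\theta A_1(1,t)}$.

**Assumption 1.** The processes $A_i(\cdot)$ are stationary and i.i.d. across users, with a law that does not depend on $n$. They are bounded by $L$ and have mean $p\in(0,1)$. There are $\theta_0>0$ and $\rho<1$ such that

$$
\Lambda_t(\theta_0)\le\rho\,\theta_0t\qquad\text{for all }t\ge1. \tag{1}
$$

For stationary arrivals with $p<1$, condition (1) follows from Assumptions 2 and 3 of [1]. Indeed, these give $\rho\in(p,1)$ and $a>0$ with $\mathbb P(A(1,t)>\rho nt)\le e^{-ant}$ for all large $n$ and $t$. Hence $e^{n\Lambda_t(\theta)}\le2e^{\theta\rho nt}$ for $0\le\theta\le a/L$. Letting $n\to\infty$ gives (1) for large $t$. Decreasing $\theta_0$ covers the finitely many other $t$, since $\Lambda_t'(0)=pt$. In particular, (1) holds for i.i.d. arrivals and for arrivals driven by a two-state Markov chain.

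Channels are independent of the arrivals. Our basic channel model is that of [1].

**Assumption 2.** The variables $C_{i,j}(t)$ are i.i.d. Bernoulli with parameter $q\in(0,1)$.

Section IV-E uses the following model, which contains Assumption 2 as the case $\ell=1$, $q'=q$.

**Assumption 3.** The $n^2$ processes $C_{i,j}(\cdot)$ are independent and stationary. The law of $C_{i,j}(\cdot)$ depends only on the *class* $i \bmod \ell$, for a fixed $\ell$, and not on $n$. Given its past, a link is ON with probability in $[q,q']$, where $0<q\le q'<1$.

In both cases, let $I_X=\log\frac1{1-q}$.

### A. Performance Objectives

Let $W(t)$ be the largest packet delay at the beginning of slot $t$, where a new packet has delay zero. The steady state is obtained by starting the system empty in slot $-T$ and letting $T\to\infty$. All our estimates are uniform in $T\ge T_0$, with $T_0$ independent of $n$. They therefore hold for any limit of the probabilities or of their time averages.

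For an integer $b\ge0$, let $\underline I(b)$ and $\overline I(b)$ be the lower and upper limits of

$$
-\frac1n\log\mathbb P(W(0)>b)
$$

as $n\to\infty$. When they agree, the common value is the rate-function $I(b)$.

A policy may use the arrivals, independent randomization, and the channel states up to the current slot. We let $I^*(b)$ be the supremum of $\underline I(b)$ over all policies.

**Definition 1.** A policy has *window* $w\in\{1,\dots,n\}$ if it allocates $S_1,\dots,S_n$ in this order, and its decision for $S_j$ uses the current link states of no server beyond $S_{j+w-1}$.

Thus $w=1$ describes online policies, and $w=n$ is no restriction.

## III. An Upper Bound on the Rate-Function

Fix $b$. Call a packet *old* if it arrived in slot $-b-1$ or earlier. Then $W(0)>b$ exactly when an old packet is present in slot $0$.

Number the server allocations in slots $-b-1,\dots,-1$ consecutively as *rounds* $1,\dots,n(b+1)$. Let $R(s)$ be the number of old packets left after round $s$. Define

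$$
V=\max_{1\le t\le t_0}\{A(-b-t,-b-1)-n(t-1)\},
$$

where $t_0$ is a large constant fixed in Appendix A. Each server serves at most one packet per slot, so every policy satisfies

$$
R(s)\ge V-s. \tag{2}
$$

The cost of building a backlog of $ny$ old packets is

$$
J(y)=\inf_{t\ge1}J_t(y),\qquad J_t(y)=\sup_{\theta\ge0}\{\theta(y+t-1)-\Lambda_t(\theta)\}.
$$

Writing $J(y+)$ for the right limit, we define

$$
\begin{aligned}
I_G(b)&=\min_{y\in[0,b+1]}\{J(y)+(b+1-y)I_X\},\\
I_F(b)&=\min_{y\in\{0,1,\dots,b+1\}}\{J(y)+(b+1-y)I_X\},\\
I_U(b)&=\min_{y\in\{0,1,\dots,b+1\}}\{J(y+)+(b+1-y)I_X\}.
\end{aligned}
$$

Clearly $I_G\le I_F\le I_U$. The quantity $I_U$ is the upper bound of [1], and $I_F$ is the value shown to be achievable in [2]. They coincide if $J$ is right-continuous at an integer $y$ that attains $I_F(b)$. The new quantity $I_G$ allows *fractional* $y$.

**Theorem 1.** *Under Assumptions 1 and 2, every policy satisfies $\overline I(b)\le I_U(b)$. Every policy with window $w=w(n)$ satisfies*

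$$
\overline I(b)\le\min\Big\{I_G(b)+I_X\limsup_{n\to\infty}\frac{w^2}{n},\ \ I_F(b)+I_X\limsup_{n\to\infty}\frac wn\Big\}.
$$

The first statement is from [1]. The second rests on outages that begin in the middle of a slot. Suppose that $w$ old packets remain, and that their queues lose all their links just beyond the window. The policy can rescue only $w-1$ of these packets, and a single queue then has to stay disconnected. The simultaneous outage involves only about $w^2$ links. We give the proof in Appendix B.

## IV. Delay-based Server-Side-Greedy (D-SSG)

### A. Algorithm Description

**D-SSG policy** [1]. For $j=1,\dots,n$, server $S_j$ serves a connected nonempty queue with the largest head-of-line (HOL) delay, if there is one. The HOL delay of that queue is updated before the next server is allocated.

In [1], ties go to the smallest queue index. Unless stated otherwise, we allow any tie-breaking rule that does not look at later servers. D-SSG then has window 1.

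We also need a variant with window $w$. Put $u=\lfloor qw/2\rfloor$.

**D-SSG($w$) policy.** Each slot starts with no queue flagged. For $j=1,\dots,n$:

1. If $j\le n-w+1$, *flag* every queue that is connected to at most $u$ of $S_j,\dots,S_{j+w-1}$. Flags last until the end of the slot.
2. *Divert* $S_j$ to a connected, nonempty, flagged queue if there is one, provided that fewer than $u$ servers have been diverted in this slot and every queue began the slot with fewer than $n$ packets.
3. If $S_j$ is not diverted, allocate it by the D-SSG rule.

The window counts can be updated in $O(n)$ operations per server, so the complexity is $O(n^2)$.

Call a policy *$d$-greedy* if it allocates the servers in order and, in each slot, all but at most $d$ allocations follow the D-SSG rule. D-SSG is $0$-greedy and D-SSG($w$) is $u$-greedy.

### B. Throughput Optimality

D-SSG is throughput-optimal [1], and so is the variant.

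**Proposition 1.** *Suppose that Assumption 2 holds and that the arrival processes are independent, irreducible, positive recurrent countable Markov chains obeying the strong law of large numbers. Then, for fixed $n$ and $w$, D-SSG($w$) stabilizes every arrival rate vector strictly inside the optimal throughput region.*

*Proof.* By [3, Theorem 6], it suffices to find a constant $M_0$ with the following property, where all quantities refer to the beginning of a slot. Suppose that $Q_r$ has the largest HOL delay among the queues connected to $S_j$, and holds at least $M_0$ packets. Then the queue served by $S_j$ has HOL delay at least the delay of the $M_0$-th packet of $Q_r$.

Take $M_0=n$, as in [1]. If such a queue $Q_r$ exists, no server is diverted in the slot. Its $n$-th packet is still present when $S_j$ is allocated, so the D-SSG rule gives the property. ∎

### C. Exact Asymptotic Delay Performance

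Let $g_t(\theta)=\theta(t+b)-\Lambda_t(\theta)$. Our main result is the following.

**Theorem 2.** *Under Assumptions 1 and 2, for every integer $b\ge0$, the rate-function of D-SSG exists and equals*

$$
I_G(b)=\min_{t\ge1}\ \max_{0\le\theta\le I_X}g_t(\theta). \tag{3}
$$

*No policy with window $o(\sqrt n)$ has a larger rate-function.*

The analysis in [1] counts successful slots, which loses up to one slot. We count individual rounds instead, in three steps:

1. One property of the channel matrix limits the number of wasted rounds (Lemma 1).
2. Delays are bounded by a constant, outside an event of negligible probability (Lemma 2).
3. Hence (2) is tight up to $o(n)$, and a late packet requires its queue to be OFF in almost every round after round $V$ (Lemma 3).

Put $k=\lceil n^{2/3}\rceil$. A slot is *regular* if its matrix of link states has no all-OFF $k\times k$ submatrix.

**Lemma 1.** *Consider a $d$-greedy policy in a regular slot. Call a packet early if it arrived no later than some given slot. Suppose that there are $X$ early packets before the first allocation, with at most $H\ge1$ in each queue. Then at most $\max\{X-j+k+d,\ kH\}$ early packets remain after $j$ allocations.*

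In the next two lemmas, $K$, $B$ and $M$ are constants fixed in Appendix A. The constant $K$ exceeds every rate-function that we compute.

**Lemma 2.** *Under Assumptions 1 and 3, a $d$-greedy policy with $d=o(n)$ satisfies $\mathbb P(W(\tau)>B)\le4e^{-nK}$ for all large $n$, uniformly in $\tau$ and in the starting time.*

**Lemma 3.** *Under the same assumptions, there are a deterministic $m=o(n)$ and an event $\mathcal G$, with $\mathbb P(\mathcal G^c)\le6e^{-nK}$ for large $n$, on which the following hold.*

*(a) Slots $-b-1,\dots,-1$ are regular, and no queue holds more than $M$ packets in these slots.*

*(b) Any queue that holds an old packet in slot $0$ is connected in at most $m$ of the rounds $s$ with $V<s\le n(b+1)$.*

We prove the lemmas in Appendix C and Theorem 2 in Appendix D.

To compare D-SSG with unrestricted policies, define

$$
y_t=\min\{\Lambda_t'(I_X),\,t+b\}-t+1.
$$

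**Corollary 1.** *Under Assumptions 1 and 2, the following hold.*

*(i) For every $b\ge1$, we have $I_G(b)\ge I^*(b-1)+\frac12(1-\rho)\min\{\theta_0,I_X\}$.*

*(ii) For every $b\ge0$, we have $I_G(b)=I^*(b)$ if and only if $y_t$ is an integer for some $t$ attaining the minimum in (3).*

Part (i) strictly improves the main theorem of [1] at every threshold. By part (ii), D-SSG is optimal whenever the cap $\theta\le I_X$ is inactive at a minimizing $t$, since then $y_t=b+1$. The proof is in Appendix G.

### D. The Value of Lookahead

**Theorem 3.** *Under Assumptions 1 and 2, there is $c>0$, depending only on $b$, $q$ and the arrival law, with the following property. If $w=o(n)$ and $w/\sqrt n\to\beta\in[0,\infty]$, then D-SSG($w$) satisfies*

$$
\underline I(b)\ge\min\{I_G(b)+c\beta^2,\ I_F(b)\}.
$$

The proof is in Appendix E.

*Remark:* Theorem 1 gives the same expression as an upper bound, with $I_X$ in place of $c$. So whenever $I_G(b)<I_F(b)$, a window of order $\sqrt n$ is necessary and sufficient to attain $I_F(b)$. Any window with $\sqrt n\ll w\ll n$ attains $I_F(b)$ for all $b$ at once.

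### E. Heterogeneous Users and Time-Correlated Channels

Under Assumption 3, for an integer $x\ge0$, let $e^{-\psi_r(x)}$ be the probability that a link of class $r$ is OFF in $x$ consecutive slots. Extend $\psi_r$ by linear interpolation, and by zero on negative arguments. Its slopes on $[0,\infty)$ lie between $I_X$ and $\log\frac1{1-q'}$. Define

$$
I_H(b)=\min_r\ \min_{y\in[0,b+1]}\{J(y)+\psi_r(b+1-y)\}\ \ge\ I_G(b).
$$

**Theorem 4.** *Under Assumptions 1 and 3, D-SSG satisfies $\underline I(b)\ge I_H(b)$ for every $b\ge0$. If ties go to the smallest index, then $I(b)=I_H(b)$.*

The following condition, which asks for sufficiently heavy or bursty traffic, makes D-SSG optimal at all thresholds.

**Corollary 2.** *Let Assumptions 1 and 3 hold. Suppose that there are $\bar\theta\in(0,I_X]$ and $v>0$ such that, on $[0,\bar\theta]$ and for all $t\ge1$,*

$$
\Lambda_{t+1}\ge\Lambda_t+\Lambda_1,\qquad\Lambda_t''\ge v,
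$$

*and that $1-p<(\sqrt2-1)v\bar\theta$. Then D-SSG satisfies $I(b)=I^*(b)=J(b+1)$ for every $b\ge0$.*

The proofs are in Appendices F and G.

## V. Examples

The values in this section are derived analytically.

**Bernoulli arrivals.** Take i.i.d. Bernoulli($p$) arrivals and i.i.d. channels. Then $g_t(\theta)=\theta b-t\log(p+(1-p)e^{-\theta})$, which is nondecreasing in both $t$ and $\theta\ge0$. Also $J(1)=\log(1/p)$, and $J(y)=\infty$ for $y>1$. This gives the following comparison.

| Quantity | Value |
|---|---|
| Guarantee for D-SSG in [1] ($b\ge1$) | $bI_X$ |
| D-SSG, and the optimum for windows $o(\sqrt n)$ | $bI_X+\log\frac1{1-q(1-p)}$ |
| Optimum for windows $\sqrt n\ll w\ll n$ | $bI_X+\min\{I_X,\log\frac1p\}$ |
| Unrestricted optimum [3] | $(b+1)I_X$ |

Here D-SSG is never optimal among all policies. As $p$ ranges over $(0,1)$, its rate-function takes every value strictly between $I^*(b-1)$ and $I^*(b)$. If $p>1-q$, no window of size $o(n)$ attains $I^*(b)$.

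**The models simulated in [1].** Each user receives 5 packets in state 1 and none in state 2 of a Markov chain with transition matrix $[0.5,0.5;\,0.1,0.9]$. Thus $p=5/6$. The first channel model is i.i.d. with ON probability $0.75$. The second has independent Markov links, with ON/OFF transition matrices $[0.833,0.167;\,0.5,0.5]$ for odd users and $[0.5,0.5;\,0.167,0.833]$ for even users. Both satisfy Assumption 3 with $q=0.167$, for which $I_X>0.18$.

We apply Corollary 2 with $\bar\theta=0.18$ and $v=9/4$.

- The arrival chain is stochastically monotone, so $\mathbf E[e^{\theta A_1(2,t+1)}\mid A_1(1)]$ is nondecreasing in $A_1(1)$. It is therefore nonnegatively correlated with $e^{\theta A_1(1)}$, which gives $\Lambda_{t+1}\ge\Lambda_t+\Lambda_1$.
- The quantity $\Lambda_t''(\theta)$ is the variance of $A_1(1,t)$ under the exponentially tilted law. Under that law, the odds of state 1 in slot $t$, given slots $1,\dots,t-1$, are $e^{5\theta}$ times $1$ or $1/9$ (or $1/5$ if $t=1$). These odds lie in $[1/9,9]$. The conditional variance, and hence $\Lambda_t''(\theta)$, is at least $25\cdot0.09=9/4$.
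- Finally, $(\sqrt2-1)\cdot\frac94\cdot0.18>0.1677>1/6=1-p$.

So D-SSG is exactly rate-function optimal in both models, for every $b$. This agrees with the similar slopes observed in [1] for D-SSG and the matching-based policies.

## VI. Conclusion

We determined the delay rate-function of D-SSG for unit-capacity ON-OFF channels. For i.i.d. channels, any loss that it suffers is shared by all policies that allocate the channels in order with $o(\sqrt n)$ lookahead.

Some questions remain. The constants in Theorems 1 and 3 do not match, so the exact trade-off at $w=\beta\sqrt n$ is open. Our lookahead bounds are proved only for i.i.d. channels, and we have not treated multi-rate channels.

## Appendix A: Preliminaries

With $q'=q$ under Assumption 2, set

$$
K=1+(b+1)\log\tfrac1{1-q'},\qquad\eta=\tfrac{1-\rho}4,\qquad h=\lceil2/\eta\rceil,
$$

$$
\gamma=\eta\min\{\theta_0,q/10\},\qquad B=\max\{h,\lceil K/\gamma\rceil\}.
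$$

Choose an integer $t_0$ with

$$
\theta_0\big(t_0-1-\rho(t_0+B)\big)\ge K, \tag{4}
$$

and put $M=L(t_0+B+b)$ and $T_0=t_0+b$. None of these constants depends on $n$ or on the policy.

Each $J_t$ is convex, nondecreasing and lower semicontinuous. By (1),

$$
J_t(y)\ge\theta_0\big(y-1+(1-\rho)t\big). \tag{5}
$$

Hence the infimum defining $J$ is attained, and $J$ is nondecreasing and left-continuous. Also, $J_1(y)=0$ for $y\le p$. Let $\tilde J=\min_{t\le t_0}J_t$. By (4) and (5), $\min\{\tilde J,K\}=\min\{J,K\}$.

We use Cramér's theorem for half-lines [9, Corollary 2.2.19]. For a sum $\Sigma_n$ of $n$ bounded i.i.d. variables with cumulant-generating function $\Lambda$, and any real $a$, it gives $-\frac1n\log\mathbb P(\Sigma_n\ge na)\to\sup_{\theta\ge0}\{\theta a-\Lambda(\theta)\}$. Therefore

$$
-\tfrac1n\log\mathbb P(V\ge ny)\to\tilde J(y). \tag{6}
$$

**Lemma 4.** *Let $\psi$ be nondecreasing and Lipschitz, with $\psi=0$ on $(-\infty,0]$ and $\psi(b+1)<K$. Let $\mathcal A$ depend on the arrivals of a bounded number of users and have probability bounded away from zero. Then*

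$$
-\tfrac1n\log\mathbf E\big[e^{-n\psi(b+1-V/n)};\mathcal A\big]\to\min_{y\in[0,b+1]}\{J(y)+\psi(b+1-y)\}.
$$

*Proof.* Deleting the arrivals of those users changes $V$ by $O(1)$. It thus changes the integrand by a bounded factor, and makes it independent of $\mathcal A$. So we may omit $\mathcal A$.

For each $y$, the expectation is at least $\mathbb P(V\ge ny)e^{-n\psi(b+1-y)}$. It is at most $\sum_y\mathbb P(V\ge ny)e^{-n\psi(b+1-y-\epsilon)}$, summed over a grid of mesh $\epsilon$ in $[0,b+1]$ containing both endpoints. Apply (6) and let $\epsilon\to0$. The minimum is below $K$, so $\tilde J$ may be replaced by $J$. ∎

## Appendix B: Proof of Theorem 1

Let $\mathcal F_s$ be generated by all arrivals, the randomization, and the link states up to round $s$. Later link states are independent of $\mathcal F_s$. The decisions up to round $s$ are $\mathcal F_{s+w-1}$-measurable. For an integer $y$, those up to round $ny$ are $\mathcal F_{ny}$-measurable.

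**The bound $I_U$.** Fix $y\in\{0,\dots,b+1\}$. If an old packet remains after round $ny$, its queue is OFF in all later rounds with conditional probability $(1-q)^{n(b+1-y)}$. By (2), such a packet exists when $V\ge nx$ with $x>y$. Take a minimizing $y$, apply (6), and let $x\downarrow y$. This gives $\overline I(b)\le I_U(b)$.

**The bound involving $I_F$.** The term $y=0$ is covered above, since $J(0+)=0$. Let $y\ge1$ be an integer and suppose that $V\ge ny$.

By (2), we can mark $w$ old packets that remain after round $ny-w$. This choice is $\mathcal F_{ny-1}$-measurable. With conditional probability at least $(1-q)^w$, all their queues are OFF in round $ny$. One of them then remains after that round. Hence

$$
\mathbb P(W(0)>b)\ge\mathbb P(V\ge ny)\,(1-q)^{w+n(b+1-y)},
$$

and (6) gives the bound.

**The bound involving $I_G$.** We claim that, on $\{V\ge1\}$,

$$
\mathbb P(W(0)>b\mid\text{arrivals})\ge(1-q)^{w^2+(n(b+1)-V)^+}. \tag{7}
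$$

If $V>n(b+1)$, the violation is certain. If $1\le V\le w$, it suffices to disconnect one queue holding an old packet in all $n(b+1)$ rounds.

Otherwise, put $s=V-w$ and mark $w$ old packets that remain after round $s$. This choice is $\mathcal F_{s+w-1}$-measurable. With conditional probability at least $(1-q)^{w(w-1)}$, all their queues are OFF in rounds $s+w,\dots,s+2w-2$. Rounds beyond $n(b+1)$ are ignored.

Some marked packet remains after round $s+w-1$, and we can select it in an $\mathcal F_{s+2w-2}$-measurable way. At most $n(b+1)-V+1$ rounds follow round $s+2w-2$. If its queue is OFF in all of them as well, the packet is never served. Since $w(w-1)+1\le w^2$, this proves (7).

Now apply Lemma 4 with $\psi(x)=x^+I_X$ and $\mathcal A=\{A_1(-b-1)\ge1\}$. ∎

## Appendix C: Proofs of Lemmas 1–3

*Proof of Lemma 1.* Suppose that more than $kH$ early packets remain. Then some $k$ queues held early packets throughout the first $j$ allocations. If one of these allocations follows the D-SSG rule and serves no early packet, its server is disconnected from all $k$ queues. By regularity, there are fewer than $k$ such servers. So at least $j-k-d$ early packets were served. ∎

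*Proof of Lemma 2.* We may take $\tau=0$. Call a slot *good* if it is regular and every queue is connected to at least $qn/2$ servers. Given the past, the links are independent and each is ON with probability at least $q$. By the union and Chernoff bounds, a slot is bad with conditional probability at most

$$
n^{2k}(1-q)^{k^2}+ne^{-qn/8}\le e^{-qn/9}
$$

for large $n$. Among any $N$ given slots, at least $\eta N$ are therefore bad with probability at most $2^Ne^{-\eta Nqn/9}\le e^{-\gamma nN}$.

For $f\ge1$, let *frame* $f$ consist of the packets that arrive in slots $-B-fh,\dots,-B-(f-1)h-1$, and let $a_f$ be their number. The frame is *active* in a slot $\sigma\ge-B-(f-1)h$ if it contains the oldest packet present at the beginning of $\sigma$.

Consider a good slot in which frame $f$ is active. By Lemma 1 with $H=Lh$, either at least $n-k-d$ of its packets leave, or at most $kLh$ remain.

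If at most $kLh$ of its packets are present at the start of such a slot, they all leave. Otherwise, a queue retaining one of them would be connected to at least $qn/2-d>kLh$ servers that follow the D-SSG rule, and each of these would serve a packet of the frame. Thus frame $f$ is active in at most $a_f/(n-k-d)+2$ good slots.

Suppose that $W(0)>B$. Let $f\ge1$ be the least index such that no packet of a frame numbered above $f$ is present at the beginning of slot $-B-(f-1)h$. It exists because the system starts empty. Put $N=B+(f-1)h$.

We claim that one of the frames $1,\dots,f$ is active in each of the slots $-N,\dots,-1$. For slots $-B,\dots,-1$, this follows from $W(0)>B$. During the arrival slots of a frame $i<f$, a packet of a frame numbered above $i$ is present, by minimality of $f$. The oldest packet then belongs to one of the frames $i+1,\dots,f$, which proves the claim.

The number of good slots among these $N$ is therefore at most

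$$
\frac{a_1+\dots+a_f}{n-k-d}+2f.
$$

We have $fh\le N$ and $2f\le\eta N$. So, for large $n$, either at least $\eta N$ of these slots are bad, or

$$
a_1+\dots+a_f\ge(n-k-d)(1-2\eta)N\ge(\rho+\eta)nN.
$$

By (1) and the Chernoff bound, the latter event has probability at most $e^{-\theta_0\eta nN}\le e^{-\gamma nN}$. Summing over $f$ gives

$$
\mathbb P(W(0)>B)\le\sum_{N\ge B}2e^{-\gamma nN}\le4e^{-nK}. \qquad ∎
$$

*Proof of Lemma 3.* Let $\mathcal G$ be the event that

- $W(-b-t_0)\le B$;
- $A(-b-t_0-B,-b-1)\le n(t_0-1)$;
- slots $-b-t_0,\dots,-1$ are regular.

The first condition fails with probability at most $4e^{-nK}$, by Lemma 2. The second fails with probability at most $e^{-nK}$, by (1), (4) and the Chernoff bound. The third fails with probability $e^{-\Omega(n^{4/3})}$.

On $\mathcal G$, every packet present in these slots arrived in slot $-b-t_0-B$ or later. This gives (a).

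Put $\Delta=kM+d$, and let $X(\tau)$ be the total backlog just after the arrivals of slot $\tau$. For $-b-t_0\le\tau<-b-1$, Lemma 1 gives

$$
X(\tau+1)\le(X(\tau)-n)^++\Delta+A(\tau+1).
$$

Iterating,

$$
R(0)\le(t_0-1)\Delta+\max\big\{V,\ X(-b-t_0)+A(-b-t_0+1,-b-1)-n(t_0-1)\big\}.
$$

The second term in the maximum is nonpositive, by the first two conditions of $\mathcal G$. Applying Lemma 1 to the old packets in each of the next $b+1$ slots, we get

$$
R(s)\le(V-s)^++(t_0+b)\Delta,\qquad0\le s\le n(b+1).
$$

Suppose that $Q_i$ holds an old packet in slot $0$. Every round that follows the D-SSG rule and in which $Q_i$ is connected serves some old packet. So (b) holds with $m=(t_0+b)\Delta+(b+1)d=o(n)$. ∎

## Appendix D: Proof of Theorem 2

**Part 1: Achievability.** We work under Assumption 3, with any $d$-greedy policy such that $d=o(n)$.

Fix a queue of class $r$ and an integer $s\le n(b+1)$. Write $n(b+1)-s=xn+j$ with $0\le j<n$. The queue is OFF in all rounds after $s$ exactly when $j$ given links are OFF in the last $x+1$ slots and the other $n-j$ are OFF in the last $x$ slots. This has probability

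$$
e^{-n\psi_r(b+1-s/n)}. \tag{8}
$$

If the queue is connected in at most $m'=o(n)$ of these rounds, all but $m'$ of its links are OFF in all of them. This has probability at most

$$
\binom n{m'}e^{m'K}e^{-n\psi_r(b+1-s/n)}=e^{-n\psi_r(b+1-s/n)+o(n)}, \tag{9}
$$

uniformly in $s$.

Let $\mathcal S_i$ be the event that $Q_i$ is connected in at most $m$ rounds after round $V$. Since $V$ is independent of the channels, (9) and Lemma 4 give

$$
\mathbb P(\mathcal S_i)\le e^{-nI_H(b)+o(n)}. \tag{10}
$$

By Lemma 3, $\mathbb P(W(0)>b)\le6e^{-nK}+\sum_i\mathbb P(\mathcal S_i)$. Hence $\underline I(b)\ge I_H(b)$.

Under Assumption 2, we have $I_H=I_G$. Theorem 1 gives the matching upper bound for every window $o(\sqrt n)$, including D-SSG itself.

**Part 2: Formula (3).** Let $G_t=\max_{0\le\theta\le I_X}g_t(\theta)$. By convexity, (1) also holds with any smaller positive $\theta_0$. So $G_t\to\infty$ and $\min_tG_t$ is attained.

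For $y\le b+1$ and $0\le\theta\le I_X$,

$$
J_t(y)+(b+1-y)I_X\ \ge\ \theta(y+t-1)-\Lambda_t(\theta)+(b+1-y)\theta=g_t(\theta). \tag{11}
$$

Thus $I_G(b)\ge\min_tG_t$.

At $y=y_t$, the left side of (11) equals $G_t$. Indeed, if $\Lambda_t'(I_X)\ge t+b$, the maximum of $g_t$ over $[0,\infty)$ is attained in $[0,I_X]$, so $J_t(b+1)=G_t$. Otherwise, both $G_t$ and $J_t(y_t)$ are attained at $\theta=I_X$.

For a minimizing $t$, applying (11) with $t=1$ and $y=p$ gives

$$
(b+1-y_t)I_X\le G_t\le G_1\le(b+1-p)I_X.
$$

So $y_t\in[p,b+1]$, and (3) follows. ∎

## Appendix E: Proof of Theorem 3

Part 1 of Appendix D covers $\beta=0$, so assume that $\beta>0$.

**Lemma 5.** *Suppose that every queue begins a slot with fewer than $n$ packets, and that the queues flagged during the slot begin it with at most $u$ packets in total. Then any flagged queue that is nonempty at the end of the slot is connected to fewer than $u$ servers in that slot.*

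*Proof.* Let the queue be first flagged at step $j$. Since it is not emptied, fewer than $u$ packets of flagged queues are served, and the limit on diversions is never reached. Every server from $S_j$ on that is connected to the queue is therefore diverted. So there are fewer than $u$ such servers.

If $j>1$, the window starting at $S_{j-1}$ contains at least $u+1$ connections of this queue. The window starting at $S_j$ then contains at least $u$, a contradiction. Hence $j=1$. ∎

Put $\nu=\lfloor u/M\rfloor$. Let $\mathcal D_i$ be the event that, in one of the slots $-b-1,\dots,-1$, at least $\nu$ queues other than $Q_i$ are flagged.

Whether a queue is flagged in a slot depends only on its own links, and has probability at most $ne^{-qw/8}$. So $\mathcal D_i$ is independent of $\mathcal S_i$, and

$$
\mathbb P(\mathcal D_i)\le(b+1)\big(n^2e^{-qw/8}\big)^\nu=e^{-(1-o(1))cw^2},\qquad c=\frac{q^2}{16M}.
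$$

With (10), the decay-rate of $\sum_i\mathbb P(\mathcal S_i\cap\mathcal D_i)$ is at least $I_G(b)+c\beta^2$.

It remains to consider the case where $\mathcal G$ holds, $Q_i$ holds an old packet in slot $0$, and $\mathcal D_i$ fails. In each of the $b+1$ slots, the flagged queues then hold at most $\nu M\le u$ packets. So Lemma 5 applies for $n>M$.

Fix $\epsilon\in(0,1)$, and let $y$ be the largest integer in $\{0,\dots,b+1\}$ with $V\ge n(y-\epsilon)$. If $y\le b$, consider the slot formed by rounds $ny+1,\dots,n(y+1)$. Its last $\lfloor\epsilon n\rfloor$ rounds come after round $V$. They contain $(1-o(1))\epsilon n/w$ disjoint windows, because $w=o(n)$.

By Lemma 3(b), $Q_i$ has at most $(1+o(1))mw/(\epsilon n)=o(w)$ connections in one of these windows. For large $n$, it is therefore flagged in this slot. By Lemmas 5 and 3(b), it is connected in at most $u+m=o(n)$ rounds after round $ny$.

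By (9), the total probability of this case is at most

$$
n\sum_{y=0}^{b+1}\mathbb P\big(V\ge n(y-\epsilon)\big)\,e^{-n(b+1-y)I_X+o(n)}.
$$

Apply (6) and let $\epsilon\to0$. Since $J$ is left-continuous, the decay-rate is at least $I_F(b)$. Finally, $\mathcal G^c$ has decay-rate at least $K>I_F(b)$. ∎

## Appendix F: Proof of Theorem 4

The bound $\underline I(b)\ge I_H(b)$ is Part 1 of Appendix D. We prove the converse for smallest-index tie-breaking.

Order the packets by arrival slot, then by queue index, then by position in the queue. Each server serves the first packet in this order among those in connected queues.

Fix a class $r$, and let $i^*$ be its largest index. Let $\mathcal A$ be the event that, in slot $-b-1$, queue $Q_{i^*}$ receives a packet and no queue of larger index does. This event involves at most $\ell$ users and has probability at least $(p/L)(1-p)^{\ell-1}$. On $\mathcal A$, the last old packet in the order, denoted by $z$, is in $Q_{i^*}$.

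Put

$$
s_1=\min\{(V-kM-1)^+,\ n(b+1)\}.
$$

Let $\mathcal E$ be the event that $\mathcal A$ and $\mathcal G$ hold and that $Q_{i^*}$ is OFF in all rounds after $s_1$. By (8), the Lipschitz property of $\psi_r$, Lemma 4, and the bound on $\mathbb P(\mathcal G^c)$,

$$
\limsup_{n\to\infty}-\tfrac1n\log\mathbb P(\mathcal E)\le\min_{y\in[0,b+1]}\{J(y)+\psi_r(b+1-y)\}. \tag{12}
$$

Call a round *free* if it serves no old packet other than $z$. The server of a free round is disconnected from every queue holding an old packet other than $z$. On $\mathcal E$, by (2) and Lemma 3(a), at least $k$ queues hold such packets after each round $1\le s\le s_1$. By regularity, at most $(b+1)k$ of the first $s_1$ rounds are free.

Modify a sample path in $\mathcal E$ by switching the link of $Q_{i^*}$ to OFF in each of these free rounds. By induction on the rounds, the old packets other than $z$ are served exactly as before. The packet $z$ can be served only in a free round, and $Q_{i^*}$ is now OFF in every free round. So the modified path has $W(0)>b$.

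Condition on the arrivals and on all link states before slot $-b-1$. The links remain independent. Each pattern of one link over the next $b+1$ slots has probability at least $\kappa=\min\{q,1-q'\}^{b+1}$. The modification thus multiplies the probability of a configuration by at least $\kappa^{(b+1)k}$. It is also at most $(n(b+1)+1)^{(b+1)k}$-to-one.

Since $k\log n=o(n)$, we obtain $\mathbb P(W(0)>b)\ge e^{-o(n)}\mathbb P(\mathcal E)$. Minimizing (12) over $r$ completes the proof. ∎

## Appendix G: Proofs of Corollaries 1 and 2

*Proof of Corollary 1(i).* By Appendix D, there are $t$ and $x\in[p,b+1]$ with $I_G(b)=J_t(x)+(b+1-x)I_X$. Put $y=\lceil x\rceil-1\in\{0,\dots,b\}$. Using this $y$ in the definition of $I_U(b-1)$ gives

$$
I_G(b)-I_U(b-1)\ge[J_t(x)-J(y+)]+(y+1-x)I_X.
$$

Both terms are nonnegative. There are three cases.

- If $x-y\le(1+\rho)/2$, the second term is at least $(1-\rho)I_X/2$.
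- If $x-y>(1+\rho)/2$ and $y=0$, the first term is at least $\theta_0(x-\rho)\ge\theta_0(1-\rho)/2$, by (5).
- If $x-y>(1+\rho)/2$ and $y\ge1$, note that $J_t(1-t)=0$ and $J_t(1)\ge\theta_0(1-\rho)t$. By convexity, $J_t$ has slope at least $\theta_0(1-\rho)$ on $[1,x]$. The first term is again at least $\theta_0(1-\rho)/2$.

The claim follows from $I^*(b-1)\le I_U(b-1)$. ∎

*Proof of Corollary 1(ii).* Suppose that $t$ is a minimizer and $y_t$ is an integer. Since $y_t\ge p$, we have $y_t\ge1$, and so $\Lambda_t'(I_X)\ge t>pt$. Thus $A_1(1,t)$ is not constant, and $\Lambda_t'$ is strictly increasing.

As $y_t+t-1<\Lambda_t'(I_X+1)$, the convex function $J_t$ is finite near $y_t$, and hence continuous there. Therefore

$$
I^*(b)\le I_U(b)\le J_t(y_t)+(b+1-y_t)I_X=I_G(b)\le I^*(b).
$$

Conversely, suppose that $I_G(b)=I^*(b)$. Theorem 3 with $\beta=\infty$ gives $I_F(b)\le I^*(b)$, so $I_F(b)=I_G(b)$. Choose an integer $y$ and a $t$ with $J_t(y)+(b+1-y)I_X=I_G(b)$.

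By (11), this $t$ is a minimizer in (3), and (11) is an equality at a maximizer $\theta$ of $g_t$ on $[0,I_X]$. We have $\theta>0$, because $g_t'(0)>0$. Equality forces $\Lambda_t'(\theta)=y+t-1$, and also $y=b+1$ or $\theta=I_X$. In either case $y=y_t$. ∎

*Proof of Corollary 2.* Let $t$ minimize $\bar G_t=\max_{0\le\theta\le\bar\theta}g_t(\theta)$. The minimum is attained as in Appendix D.

Suppose that $g_t'(\bar\theta)>0$. Then $\bar G_t=g_t(\bar\theta)$. For $\theta\in[0,\bar\theta]$, the hypotheses and Taylor's theorem give

$$
g_{t+1}(\theta)\le g_t(\theta)+\theta-\Lambda_1(\theta)\le\bar G_t-\Big[\frac v2(\bar\theta-\theta)^2+\frac v2\theta^2-(1-p)\theta\Big].
$$

The quadratic in brackets has discriminant $(v\bar\theta+1-p)^2-2v^2\bar\theta^2<0$, so it is strictly positive. Hence $\bar G_{t+1}<\bar G_t$, a contradiction.

Therefore $\Lambda_t'(\bar\theta)\ge t+b$. It follows that $\bar G_t=J_t(b+1)$ and, as in the previous proof, that $J_t$ is continuous at $b+1$. By (3),

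$$
I_G(b)\ge\bar G_t=J_t(b+1)\ge J((b+1)+)\ge J(b+1)\ge I_G(b),
$$

so all these quantities are equal.

For any channels and any policy, $V>n(b+1)$ forces $W(0)>b$. By (6), every policy thus has $\overline I(b)\le J((b+1)+)=J(b+1)$. By Theorem 4, D-SSG has $\underline I(b)\ge I_G(b)=J(b+1)$. ∎

## References

[1] B. Ji, G. R. Gupta, M. Sharma, X. Lin, and N. B. Shroff, "Achieving optimal throughput and near-optimal asymptotic delay performance in multi-channel wireless networks with low complexity: A practical greedy scheduling policy," *IEEE/ACM Trans. Netw.*, 2015. arXiv:1212.1638.

[2] M. Sharma and X. Lin, "OFDM downlink scheduling for delay-optimality: Many-channel many-source asymptotics with general arrival processes," in *Proc. ITA*, 2011.

[3] B. Ji, G. R. Gupta, X. Lin, and N. B. Shroff, "Low-complexity scheduling policies for achieving throughput and asymptotic delay optimality in multi-channel wireless networks," *IEEE/ACM Trans. Netw.*, 2014. arXiv:1301.3598.

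[4] S. Bodas, S. Shakkottai, L. Ying, and R. Srikant, "Low-complexity scheduling algorithms for multi-channel downlink wireless networks," in *Proc. IEEE INFOCOM*, 2010.

[5] Z. Qian, B. Ji, K. Srinivasan, and N. B. Shroff, "Achieving delay rate-function optimality in OFDM downlink with time-correlated channels," in *Proc. IEEE INFOCOM*, 2016. arXiv:1601.06241.

[6] C. Courcoubetis and R. Weber, "Buffer overflow asymptotics for a buffer handling many traffic sources," *J. Appl. Probab.*, vol. 33, pp. 886–903, 1996.

[7] D. D. Botvich and N. G. Duffield, "Large deviations, the shape of the loss curve, and economies of scale in large multiplexers," *Queueing Systems*, vol. 20, pp. 293–320, 1995.

[8] A. Mastin and P. Jaillet, "Greedy online bipartite matching on random graphs," arXiv:1307.2536, 2013.

[9] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.
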